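# Template Complexity of Local Group Invariant Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbit embeddings yield locally invariant features by averaging random Fourier features over a distribution of transformations. The known uniform guarantee asks for about $d/\varepsilon^2$ random templates in dimension $d$, as many as without averaging. We ask how many templates the averaging saves. For permutations and image warps the answer is governed by one number, the squared Frobenius norm $D$ of the mean transformation. When the inputs have norm comparable to the bandwidth, $O((D(\log\log d)^2+\log d)/\varepsilon^2)$ templates suffice. For every such distribution, $\Omega(D/\varepsilon^2)$ are necessary once $\varepsilon$ is small, and for shifts the term $\log d$ is necessary too. The upper bound extends to arbitrary distributions on linear isometries, so it covers local pooling, non-compact groups and finite samples of transformations.

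## 1 Introduction

A standard way to make a feature insensitive to a transformation is pooling: one compares a template with many transformed copies of the input and averages the responses [2, 3]. Raj, Kumar, Mroueh, Fletcher and Schölkopf [1] derived such features from kernel mean embeddings. A distribution $q$ on a group turns each input into a distribution on its orbit. Embedding these distributions with a Gaussian kernel gives a locally invariant kernel $k_q$, which they approximate using $r$ transformations drawn from $q$ and $s$ Gaussian templates.

The number of templates is the dimension of the representation, so it sets the cost of all later learning. Theorem 3.1 of [1] guarantees uniform accuracy $\varepsilon$ when $r$ and $s$ are both of order $d/\varepsilon^2$, up to logarithms. That bound ignores $q$. It is the same for no pooling, for pooling over a small window, and for pooling over every relabelling of the atoms in a molecule. Yet pooling suppresses variation in the input, and each template is used many times. *How many templates does a given pooling distribution need?*

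Variance reduction alone does not answer this, because pooling has no effect at an input that the transformations fix. A union bound over the input space therefore still costs $d$. Nor can one generally split the input into independent frequency components, since a local window is not a subgroup.

**Contributions:** We attach to $q$ a *pooled dimension* $D\le d$. For permutations and image warps it is the sum of the squared norms of the pooled basis vectors: a pixel spread evenly over an area $A$ counts as $1/A$. On a ball of fixed radius, we show that $D(\log\log d)^2+\log d$ can replace $d$ in the template bound, for every $q$. For permutations and warps we prove a lower bound of order $D/\varepsilon^2$ for each individual $q$. The number of templates is thus determined to within $(\log\log d)^2$ whenever $D\ge\log d$, and for every distribution on shifts. The proof writes the error as a line integral of a conditionally Gaussian field and then chooses the path of integration.

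## 2 Formulation

We write $|\cdot|$ for Hilbert space norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive universal constants. Lengths are measured in units of the kernel bandwidth.

### 2.1 Pooled Fourier features

A *transformation* is a linear isometry $g$ from $\mathbb R^d$ into a separable real Hilbert space $\mathcal K$. Permutations of coordinates are examples, with $\mathcal K=\mathbb R^d$. For images, identify $x\in\mathbb R^d$ with the function equal to $x_i$ on the $i$-th unit pixel. An affine warp with the Jacobian normalization of [1, Lemma 2.1] is then an isometry into $L^2(\mathbb R^2)$.

Let $q$ be a probability measure on transformations. Its kernel is
$$k_q(x,y)=\iint e^{-|gx-g'y|^2/2}\,dq(g)\,dq(g').$$
Suppose $\mathcal K$ is finite dimensional, and draw independent standard Gaussian templates $\omega_1,\dots,\omega_s\in\mathcal K$. The pooled features and their uniform error are
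$$\psi_q(x)=\frac1{\sqrt s}\Big(\int e^{\mathrm i\langle\omega_j,gx\rangle}dq(g)\Big)_{j\le s},\qquad
\mathcal E=\sup_{|x|,|y|\le R}\big|\langle\psi_q(x),\psi_q(y)\rangle-k_q(x,y)\big|.$$
The inner product is an unbiased estimate of $k_q(x,y)$.

Let $q_r$ be the empirical measure of $r$ independent draws from $q$. The feature map $\psi_{RF}$ of [1] is $\psi_{q_r}$, up to complex conjugation. Here finite dimensionality is no restriction, since $\mathcal K$ can be replaced by the span of the $r$ ranges. None of our bounds depends on $\dim\mathcal K$.

### 2.2 The pooled dimension

Define
$$D=D(q)=\sup_{-1\le h\le1}\Big\|\int h(g)\,g\,dq(g)\Big\|_F^2\le d,\qquad \bar g=\int g\,dq(g).$$
We say that $q$ has *nonnegative overlaps* if $\operatorname{tr}(g^*g')\ge0$ for all $g,g'$ in its support. Permutations and image warps have this property, because they send basis vectors to nonnegative functions.

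**Lemma 2.1.** *If $q$ has nonnegative overlaps, then*
$$D(q)=\|\bar g\|_F^2=\sum_{i=1}^d|\bar ge_i|^2,\qquad \mathbb E\,D(q_r)=\frac dr+\Big(1-\frac1r\Big)D(q).$$

*Proof.* See Appendix. ∎

**Remarks:**

**(1)** Without nonnegative overlaps, $\|\bar g\|_F^2$ cannot replace $D$. If $q$ is uniform on $\{I,-I\}$, then $\bar g=0$. But for $s<d$ some unit vector $x$ is orthogonal to every template, and the error at $(x,0)$ is $1-e^{-1/2}$.

**(2)** In general, let $h$ attain the supremum. One of the two probability measures proportional to $(1\pm h/2)q$ has a mean with squared Frobenius norm at least $D/9$. Its density with respect to $q$ lies in $[1/3,3]$.

## 3 Theory

Theorem 3.1 bounds the error in terms of $D$, and Corollary 3.2 adds the error from sampling transformations. Theorem 3.3 gives the lower bounds. Throughout, $\lambda_d=\log\log(16d)$ and $R\ge1$. In the two theorems $\mathcal K$ is finite dimensional.

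### 3.1 Uniform Convergence

**Theorem 3.1 (Uniform convergence of pooled features).** *For every $q$ and every $s\ge1$,*
$$\mathbb E\,\mathcal E\le CR^4\sqrt{\frac{D\lambda_d^2+\log(2d)}{s}}.$$
*Moreover, for $\varepsilon,\delta\in(0,1)$, we have $\mathcal E\le\varepsilon$ with probability at least $1-\delta$ provided*
$$s\ge\frac C{\varepsilon^2}\Big(R^8\big(D\lambda_d^2+\log(2d)\big)+\log\frac1\delta\Big).$$

*Proof.* See Appendix. ∎

The error at a point is the integral of its derivative along any path from the origin. After decoupling, this integral is conditionally Gaussian. We choose a path that first resolves the part of the input that survives pooling. Its early vertices have short descriptions, and its late increments have small fluctuations. These two effects cancel when the scales are summed.

**Corollary 3.2 (Sampled transformations).** *If $q$ has nonnegative overlaps, then*
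$$\mathbb E\sup_{|x|,|y|\le R}\big|\langle\psi_{q_r}(x),\psi_{q_r}(y)\rangle-k_q(x,y)\big|
\le CR^4\sqrt{\frac{(D+d/r)\lambda_d^2+\log(2d)}s}+CR^2\sqrt{\frac{\log(2d)}r}.$$

*Proof.* See Appendix. ∎

Thus additional transformations substitute for templates until $r$ reaches about $d/(D+\log d)$.

### 3.2 Lower Bounds

If $D_0:=\|\bar g\|_F^2>0$, put
$$\varepsilon_q=\frac{D_0^2}{\int\operatorname{tr}(g^*\bar g)^2\,dq(g)+2D_0}.$$
The function $\operatorname{tr}(g^*\bar g)$ has mean $D_0$. If it lies in $[0,KD_0]$ and $D_0\ge1$, then $\varepsilon_q\ge1/(K+2)$.

**Theorem 3.3.** *(a) For every $q$ with $D_0>0$,*
$$\mathbb E\,\mathcal E\ge c\min\big\{\varepsilon_q,\sqrt{D_0/s}\big\}.$$
*(b) If $q$ is supported on commuting orthogonal matrices, then*
$$\mathbb E\,\mathcal E\ge c\min\big\{1,\sqrt{\log(2d)/s}\big\}.$$

*Proof.* See Appendix. ∎

Let $s^\star$ be the least $s$ with $\mathbb E\,\mathcal E\le\varepsilon$. For every $q$ with nonnegative overlaps and every $\varepsilon<c\,\varepsilon_q$, the two theorems give
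$$\frac{cD}{\varepsilon^2}\;\le\;s^\star\;\le\;CR^8\,\frac{D\lambda_d^2+\log(2d)}{\varepsilon^2}.\tag{1}$$

## 4 Examples

We compute $D$ for three kinds of transformation used in [1]. The radius $R$ is fixed.

### 4.1 Coulomb matrices

Let a uniformly random permutation act on the rows and columns of an $n\times n$ matrix, so that $d=n^2$. Then $\bar g$ projects onto the span of the identity and the all-ones matrix, and $D=2$. Exact pooling needs only $O(\varepsilon^{-2}\log n)$ templates, compared with order $n^2/\varepsilon^2$ in [1]. With $r$ uniformly sampled permutations, $\mathbb E D(q_r)<2+n^2/r$.

### 4.2 Rotations

Rotate a square image uniformly about its centre. A pixel at distance $t$ from the centre is spread over an annulus of area $O(1+t)$, with height $O(1/(1+t))$ and integral one. Its contribution to $D$ is of order $1/(1+t)$, so $D\asymp\sqrt d$. Since overlaps are nonnegative, the same holds for von Mises distributions of bounded concentration.

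### 4.3 Shifts

For cyclic shifts of an image, $\operatorname{tr}(g^*g')=d\,\mathbf 1\{g=g'\}$. Hence $D=d\sum_gq(\{g\})^2$. If $q$ is uniform on any set of $r$ shifts, then $D=d/r$ and $\varepsilon_q\ge1/3$. For all $\varepsilon<c$,
$$c\Big(\frac dr+\log(2d)\Big)\le\varepsilon^2s^\star\le CR^8\Big(\frac dr\lambda_d^2+\log(2d)\Big).$$
Both bounds depend on the size of the window and not on its shape.

## 5 Related Work

**Invariant Kernel Methods.** Mroueh et al. [3] analyse pooled histogram features on finite sets of inputs. Mei et al. [7] show that global invariance reduces the number of random features needed for regression, asymptotically and on average over inputs from the sphere or cube. Theorem 3.1 is uniform over inputs and allows any $q$. Tahmasebi et al. [9, 10] study the number of sampled transformations, following Alon and Roichman [8]. The last term of Corollary 3.2 is a routine use of that method.

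**Random Features.** The uniform bounds in [4, 5] apply to pooled features by averaging, and give $d/\varepsilon^2$ templates up to logarithms. The closest work we know is by Cherapanamjeri and Nelson [6]. They show that $O(\varepsilon^{-2}\log^5(d/\varepsilon))$ randomized Hadamard blocks approximate Gaussian averages of a Lipschitz function uniformly. In our terms, this is uniform pooling over one group of diagonal sign matrices, for which $D=1$. Their nonlinearities are more general than ours, but their proof uses the independence of disjoint coordinate blocks, which general pooling lacks. The fast features of [11] come with guarantees for fixed pairs of inputs.

**Suprema of Random Processes.** Krahmer et al. [12] combine decoupling with chaining in an operator norm for quadratic functionals. Lemma A.2 adapts van Handel's interpolation approach [14] to Talagrand's ellipsoid theorem [13]. The dyadic summation in Lemma A.3 is of Rademacher–Menshov type. Lemma A.1 is in the spirit of second-order matrix concentration [15, 16].

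## 6 Concluding Remarks

For permutations and warps, the template cost of the nonlinear kernel $k_q$ can be read from the linear operator $\bar g$. Two gaps remain. We do not know whether the factor $\lambda_d^2$ in (1) is needed. Our dependence on $R$ is also polynomial, so the bounds of [1, 5], which are logarithmic in $R$, remain better for very narrow bandwidths.

## References

1. A. Raj, A. Kumar, Y. Mroueh, P. T. Fletcher, B. Schölkopf. Local group invariant representations via orbit embeddings. AISTATS, 2017.
2. F. Anselmi, J. Leibo, L. Rosasco, J. Mutch, A. Tacchetti, T. Poggio. Unsupervised learning of invariant representations. *Theoret. Comput. Sci.*, 2016.
3. Y. Mroueh, S. Voinea, T. Poggio. Learning with group invariant features: a kernel perspective. NIPS, 2015.
4. A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.
5. B. Sriperumbudur, Z. Szabó. Optimal rates for random Fourier features. NIPS, 2015.
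6. Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. STOC, 2022.
7. S. Mei, T. Misiakiewicz, A. Montanari. Learning with invariances in random features and kernel models. COLT, 2021.
8. N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms*, 1994.
9. B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855.
10. B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418.
11. S. Mahabadi, S. Silwal, T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751.
12. F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.
13. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
14. R. van Handel. Chaining, interpolation, and convexity. *J. Eur. Math. Soc.*, 2018.
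15. J. Tropp. Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.*, 2018.
16. A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
17. F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
18. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
19. G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 2012.

## Appendix

The letters $\theta,\xi,\zeta$ denote standard Gaussian vectors. Besides symmetrization, the bounded differences inequality and the Paley–Zygmund inequality, we use four known facts.

**(F1) Noncommutative Khintchine** [17]. Suppose operators $X_i$ satisfy $\|\sum X_i^*X_i\|\le v$, $\|\sum X_iX_i^*\|\le v$ and $\sum\|X_i\|_F^2\le nv$, with $n\ge1$. Then $\mathbb E\|\sum\theta_iX_i\|^2\le Cv\log(2n)$. This is the Schatten norm inequality with exponent $2+\log n$.

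**(F2) Sudakov and dual Sudakov** [18, §3.3]. If $\mathbb E\sup_{y\in S}\langle\theta,y\rangle\le a$, then $S$ splits into at most $e^{Ca^2/t^2}$ sets of Euclidean diameter at most $t$. For any norm $\|\cdot\|_\circ$, a Euclidean ball of radius $a$ splits into at most $\exp(Ca^2\,\mathbb E\|\theta\|_\circ^2/t^2)$ sets of $\|\cdot\|_\circ$-diameter at most $t$.

**(F3) Gaussian concentration** [18, §1.1]. If $S$ is closed and $\Pr(\zeta\in S)\ge1/2$, then $\Pr(\operatorname{dist}(\zeta,S)>t)\le e^{-t^2/2}$.

**(F4) Little Grothendieck theorem** [19]. Let $T$ be a bounded linear map from the real continuous functions on a compact space into a Hilbert space. There is a probability measure $\nu$ with $|Th|^2\le\frac\pi2\|T\|^2\int h^2d\nu$ for all $h$.

### Proof of Lemma 2.1

We have $\|\int hg\,dq\|_F^2=\iint h(g)h(g')\operatorname{tr}(g^*g')\,dq\,dq$, which is largest at $h=1$. For $q_r$ this is an average of $r^2$ traces. The $r$ diagonal ones equal $d$, and the others have mean $D(q)$. ∎

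### Three lemmas

For a real or complex function $h$, write $T_h=\int h(g)\,g\,dq(g)$.

**Lemma A.1.** *There is a Borel function $w\ge1$ with $\int w\,dq\le2$ such that, writing $\|h\|_w^2=\int|h|^2w\,dq$,*
$$\|T_h\|_F^2\le2D\|h\|_w^2.\tag{2}$$
*The seminorm $\|u\|_q=\sup_{\|h\|_w\le1}|T_hu|$ satisfies $\|u\|_q\le|u|$ and $\mathbb E\|\theta\|_q^2\le C(D+\log(2d))$.*

*Proof.* The squared norms of real and imaginary parts add, so it suffices to consider real $h$. Apply (F4) to $h\mapsto T_h$ on the compact set of transformations. The resulting inequality extends to bounded Borel $h$ by approximation in $L^2(q+\nu)$. Setting $h=0$ on a $q$-null set removes the singular part of $\nu$. Thus $w=1+d\nu_{\rm ac}/dq$ gives (2), which extends to $L^2(wq)$. The bound $\|u\|_q\le|u|$ is immediate.

For the last assertion we work with a larger class. Call a measurable family $(V_g)$ of contractions from $\mathbb R^d$ into a separable Hilbert space *admissible* if $\|\int hV_g\,dq\|_F^2\le2D\|h\|_w^2$ for all $h$. Define operators on $L^2(wq)$ by $A_uh=\int h(g)V_gu\,dq$, and put $A_i=A_{e_i}$. Since $(A_u^*z)(g)=\langle z,V_gu\rangle/w(g)$,
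$$\sum_iA_i^*A_i\preceq2D\,I,\qquad\sum_iA_iA_i^*\preceq I,\qquad\|A_u\|_F\le|u|.$$
Let $\tau^*\le d$ be the supremum of $\mathbb E\|A_\theta\|^2$ over admissible families. The family $V_g=g$ is admissible and has $\|A_u\|=\|u\|_q$.

Given an admissible family, define contractions into $L^2(wq;\mathbb R^d)$ by
$$(\tilde V_gu)(g')=V_g^*V_{g'}u/w(g').$$
This family is admissible too. Indeed, with $T=\int hV_g\,dq$,
$$\Big\|\int h\tilde V_g\,dq\Big\|_F^2=\int\frac{\|T^*V_{g'}\|_F^2}{w(g')}\,dq(g')\le\|T\|_F^2.$$
Its operators satisfy $\tilde A_uh=(A_u^*A_ih)_{i\le d}$.

The vectors $\theta^\pm=(\theta\pm\xi)/\sqrt2$ are independent, and
$$A_\theta^*A_\theta=\sum_iA_i^*A_i+2\,\mathbb E_\xi\,A_{\theta^+}^*A_{\theta^-}.$$
Condition on $\theta^+$ and put $X_i=A_{\theta^+}^*A_i$. Then
$$\Big\|\sum X_iX_i^*\Big\|\le\|A_{\theta^+}\|^2,\qquad\Big\|\sum X_i^*X_i\Big\|=\|\tilde A_{\theta^+}\|^2,\qquad\sum\|X_i\|_F^2\le d\|A_{\theta^+}\|^2.$$
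By (F1), $\mathbb E\|A_\theta\|^2\le2D+C\sqrt{\tau^*\log(2d)}$. Take the supremum over admissible families and solve for $\tau^*$. ∎

For the next two lemmas, fix a norm on $\mathbb R^n$ with $|u|/\sqrt n\le\|u\|_\circ\le|u|$. Put $\tau=\mathbb E\|\theta\|_\circ^2\ge1$, and let $\mathbb B$ be the Euclidean unit ball.

**Lemma A.2 (Choice of paths).** *There are finite sets $\mathcal N_{l,m}\subset\mathbb B$, for $l\ge0$ and $m\ge1$, with $\log|\mathcal N_{l,m}|\le C\tau m$ and the following property. Each $v\in\mathbb B$ has integers $m_l\ge1$ and points $v_l\in\mathcal N_{l,m_l}$, with $v_0=0$, such that for $b_l=2^{-l}\sqrt{m_l}$,*
$$\sum_lb_l^2\le3,\qquad\|v-v_l\|_\circ\le2^{1-l},\qquad|v_{l'}-v_l|^2\le9\sum_{i=l}^{l'}b_i^2\quad(l\le l').$$

*Proof.* Let $y_l$ be the point of least Euclidean norm in $K_l=\{y:\|v-y\|_\circ\le2^{-l}\}$. Then $y_0=0$ and $|y_l|\le|y_{l+1}|\le1$. So the numbers $a_l^2=|y_{l+1}|^2-|y_l|^2$ sum to at most $1$.

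By optimality, $\langle y_l,y-y_l\rangle\ge0$ for $y\in K_l$. Taking $y=y_{l'}$ gives
$$|y_{l'}-y_l|^2\le|y_{l'}|^2-|y_l|^2.\tag{3}$$
Taking $y=y_{l+1}-2^{-l-1}u$ with $\|u\|_\circ\le1$ gives
$$2^{-l-1}\langle y_l,u\rangle\le\langle y_l,y_{l+1}-y_l\rangle\le a_l^2/2.$$
Hence the dual norm satisfies $\|y_l\|_*\le2^la_l^2$. Put $m_l=\max(1,\lceil4^la_l^2\rceil)$. Then $a_l^2\le b_l^2\le a_l^2+4^{-l}$, and $y_l\in S_{l,m_l}$, where
$$S_{l,m}=\{y\in\mathbb B:\|y\|_*\le2^{-l}m\}.$$

The Gaussian width of $S_{l,m}$ is at most $2^{-l}m\sqrt\tau$. By (F2), it splits into at most $e^{C\tau m}$ sets of Euclidean diameter at most $2^{-l}\sqrt m$. Each of these splits into at most $e^{C\tau m}$ cells of $\|\cdot\|_\circ$-diameter at most $2^{-l}$. Let $\mathcal N_{l,m}$ contain one point from each cell, choosing $0$ in its own cell. Let $v_l$ represent the cell of $y_l$. Then $|v_l-y_l|\le b_l$ and $\|v_l-y_l\|_\circ\le2^{-l}$. Together with (3), this proves the lemma. ∎

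Let $P_v$ be the polygonal path through $v_0,v_1,\dots$. It stays in $\mathbb B$, has finite length and ends at $v$. Fix $\Lambda\ge1$. For a complex matrix $M$ with $n$ columns, put
$$N(M)=\max\Big\{\|M\|_F/\sqrt\Lambda,\ \sup_{\|u\|_\circ\le1}|Mu|\Big\}.$$

**Lemma A.3 (Gaussian line integrals).** *Let $M$ be a deterministic matrix-valued function on $\mathbb B$ with $N(M(p))\le L$ and $N(M(p)-M(p'))\le L|p-p'|$. Then*
$$\mathbb E\sup_{v\in\mathbb B}\Big|\int_{P_v}\zeta^\top M(p)\,dp\Big|\le CL\big(\sqrt\Lambda\,\log\log(16n)+\sqrt\tau\big).$$

*Proof.* We may assume that $M$ is real and $L=1$. Let $\bar M_l$ be the average of $M$ over the segment $[v_{l-1},v_l]$, and let $\bar M_0=0$. The integral equals the absolutely convergent sum
$$\sum_{1\le i\le l}\zeta^\top(\bar M_i-\bar M_{i-1})(v_l-v_{l-1}).\tag{4}$$
For an interval $I=[i,i']$ of positive integers, define
$$M_I=\bar M_{i'}-\bar M_{i-1},\qquad v_I=v_{i'}-v_{i-1},\qquad b_I^2=\sum_{l=\max(0,i-2)}^{i'}b_l^2.$$
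Lemma A.2 and the Lipschitz assumption give
$$N(M_I)\le3b_I,\qquad|v_I|\le3b_I,\qquad\|v_I\|_\circ\le6\cdot2^{-i}.\tag{5}$$
When $i=1$, the first inequality holds because $N(M_I)\le1\le b_0$.

*One rectangle.* Fix a real matrix $Q$ with $N(Q)=1$. By Markov's inequality, the set $S_Q=\{z:|Q^\top z|\le2\sqrt\Lambda\}$ has Gaussian measure at least $1/2$. For every $u$,
$$|\zeta^\top Qu|\le2\sqrt\Lambda\,|u|+\operatorname{dist}(\zeta,S_Q)\,\|u\|_\circ.\tag{6}$$
The matrix $M_I$ is determined by $i$ and the sequence $(m_l,v_l)_{l\le i'}$. The number of such data with $m_0+\dots+m_{i'}=m$ is at most $m2^me^{C\tau m}\le e^{C_1\tau m}$. Let $Z$ be the supremum of $\operatorname{dist}(\zeta,S_Q)/\sqrt{\tau m}$ over all data with $M_I\ne0$, where $Q=M_I/N(M_I)$. By (F3),
$$\Pr(Z>t)\le\sum_{m\ge1}e^{(C_1-t^2/2)\tau m},$$
so $\mathbb EZ\le C$.

Put $c_l^2=4^{-l}(m_0+\dots+m_l)$. Then $\sum c_l^2=\frac43\sum b_l^2\le4$. By (5) and (6), for all $v$ and all intervals $I=[i,i']$ and $J=[j,j']$,
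$$|\zeta^\top M_Iv_J|\le Cb_I\big(\sqrt\Lambda\,|v_J|+Z\sqrt\tau\,c_{i'}2^{i'-j}\big).\tag{7}$$
The terms of (4) indexed by a rectangle $I\times J$ sum to $\zeta^\top M_Iv_J$.

*Summing the rectangles.* By (7) for singletons and Cauchy–Schwarz, the terms of (4) with $l-i\le1$ contribute at most $C(\sqrt\Lambda+Z\sqrt\tau)$.

For each $a\ge0$, divide the positive integers into consecutive blocks of length $2^a$. Given a pair with $l-i\ge2$, take the largest $a$ for which the blocks $I\ni i$ and $J\ni l$ are neither equal nor adjacent. The resulting squares $I\times J$ partition the remaining pairs. In each square the block indices differ by two or three. So each block occurs at most twice on either side, and $j-i'>2^a$.

Summing over the squares of side $2^a$, and using $|v_J|\le6\sqrt n\,2^{-j}$, we get
$$\sum b_I^2\le C,\qquad\sum c_{i'}^2\le C,\qquad\sum|v_J|^2\le C\min(1,n4^{-2^a}).$$
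By (7) and Cauchy–Schwarz, these squares contribute at most
$$C\sqrt\Lambda\min(1,\sqrt n\,2^{-2^a})+CZ\sqrt\tau\,2^{-2^a}.$$
This bound does not depend on $v$. Sum over $a$ and take expectations. ∎

### Proof of Theorem 3.1

Put $\eta=\sqrt{(D\lambda_d^2+\log(2d))/s}$. We apply Lemmas A.2 and A.3 to pairs $v=(x,y)$, with
$$n=2d,\qquad\Lambda=1+D,\qquad\|v\|_\circ=\max\{\|x\|_q,\|y\|_q,|v|/\sqrt n\}.$$
Lemma A.1 gives $\tau\le C(D+\log(2d))$. It also gives, for block matrices,
$$N([T_h,T_{h'}])\le2(\|h\|_w+\|h'\|_w).\tag{8}$$

We use Lemma A.3 in the following form. Let $\rho\ge1$, and let $M^1,\dots,M^s$ be matrix-valued functions on $\rho\mathbb B$ with
$$\frac1s\sum_jN(M^j(v))^2\le L^2,\qquad\frac1s\sum_jN(M^j(v)-M^j(v'))^2\le L^2|v-v'|^2.$$
Then, for independent standard Gaussian vectors $\zeta_j$,
$$\mathbb E\sup_{v\in\mathbb B}\Big|\frac1s\sum_j\int_{\rho P_v}\zeta_j^\top M^j(p)\,dp\Big|\le C\rho^2L\eta.\tag{9}$$
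This follows by stacking the matrices $\rho s^{-1/2}M^j(\rho p)$ vertically, since $N^2$ is subadditive under stacking and $\lambda_d^2\le C\log(2d)$.

**Truncation.** Let $\mathcal G=\{w\le1/\eta\}$, so that $q(\mathcal G^c)\le2\eta$. Restricting the integrals in $\psi_q$ and $k_q$ to $\mathcal G$ changes $\mathcal E$ by at most $8\eta$. From now on all integrals are over $\mathcal G$, and functions of $g$ vanish outside it.

**A quadratic estimate.** Define
$$\Gamma^2=\sup_{|x|\le1}\frac1s\sum_j\int\langle\omega_j,gx\rangle^2w\,dq.$$
We claim that $\mathbb E\Gamma^2\le C$. Let $\omega_j^\pm=(\omega_j\pm\xi_j)/\sqrt2$, and let $\Gamma^+$ denote $\Gamma$ computed from the $\omega_j^+$. The derivative of $\langle\omega_j,a\rangle^2-|a|^2$ in the direction $b$ is
$$4\,\mathbb E_\xi\,\langle\omega_j^+,a\rangle\langle\omega_j^-,b\rangle.$$
Integrating along $P_v$ gives
$$\Gamma^2\le2+4\,\mathbb E_\xi\sup_{v\in\mathbb B}\Big|\frac1s\sum_j\int_{P_v}(\omega_j^-)^\top M^j(p)\,dp\Big|,$$
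where $M^j(x,y)=[T_h,0]$ with $h(g)=w(g)\langle\omega_j^+,gx\rangle$.

Condition on the $\omega_j^+$. Since $w\le1/\eta$, (8) shows that (9) applies with $\rho=1$ and $L=2\Gamma^+/\eta$. Hence $\mathbb E\Gamma^2\le2+C\,\mathbb E\Gamma$. As $\mathbb E\Gamma^2$ is finite, the claim follows.

**Reduction to line integrals.** Fix $\rho^2\in\{1,\dots,\lceil2R^2\rceil\}$. Let $\mathcal E_\rho$ be the supremum of the truncated error over the shell $\rho^2-1\le|v|^2\le\rho^2$. With $a=gx-g'y$, put
$$\phi(v)=e^{(|v|^2-\rho^2)/2},\qquad F_j(v)=\phi(v)\iint e^{\mathrm i\langle\omega_j,a\rangle}\,dq\,dq.$$
On $\rho\mathbb B$ the function $\phi$ is at most $1$ and is $\rho$-Lipschitz. On the shell it is at least $e^{-1/2}$.

For a direction $\dot v=(u,u')$, put $b=gu-g'u'$. Since $g$ and $g'$ are isometries,
$$\langle v,\dot v\rangle=\langle a,b\rangle+\langle gu,g'y\rangle+\langle gx,g'u'\rangle.$$
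Therefore $dF_j=\alpha_j+\beta_j$, where
$$\alpha_j(\dot v)=\phi(v)\iint\big(\mathrm i\langle\omega_j,b\rangle+\langle a,b\rangle\big)e^{\mathrm i\langle\omega_j,a\rangle}\,dq\,dq,$$
$$\beta_j(\dot v)=\phi(v)\iint\big(\langle gu,g'y\rangle+\langle gx,g'u'\rangle\big)e^{\mathrm i\langle\omega_j,a\rangle}\,dq\,dq.$$
The value $F_j(0)$ is deterministic. Symmetrization with independent signs $\sigma_j$ thus gives $\mathbb E\mathcal E_\rho\le2\sqrt e\,(\mathrm A+\mathrm B)$, where
$$\mathrm A=\mathbb E\sup_{v\in\mathbb B}\Big|\frac1s\sum_j\sigma_j\int_{\rho P_v}\alpha_j\Big|,\qquad
\mathrm B=\mathbb E\sup_{v\in\mathbb B}\Big|\frac1s\sum_j\sigma_j\int_{\rho P_v}\beta_j\Big|.$$
For $v=(x,y)$ and $v'=(x',y')$, we will use
$$\delta_j=\|\langle\omega_j,g(x-x')\rangle\|_w+\|\langle\omega_j,g(y-y')\rangle\|_w,\qquad\frac1s\sum_j\delta_j^2\le2\Gamma^2|v-v'|^2.\tag{10}$$

**Bounding A.** Now take $\omega_j^+=\omega_j+\xi_j/\rho$ and $\omega_j^-=\omega_j-\rho\xi_j$. These are uncorrelated, hence independent. Gaussian integration by parts in $\xi_j$ gives
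$$\big(\mathrm i\langle\omega_j,b\rangle+\langle a,b\rangle\big)e^{\mathrm i\langle\omega_j,a\rangle}
=\mathbb E_\xi\Big[\mathrm i\langle\omega_j^-,b\rangle\,e^{\mathrm i\langle\omega_j^+,a\rangle+|a|^2/(2\rho^2)}\Big].$$
Thus $\alpha_j(\dot v)=\mathrm i\,\mathbb E_\xi(\omega_j^-)^\top M^j(v)\dot v$, with $M^j(v)=[T_h,-T_{h'}]$. Here $h(g)$ and $h'(g')$ are the integrals, over the other variable, of
$$H_j(v;g,g')=\phi(v)\,e^{|a|^2/(2\rho^2)}\,e^{\mathrm i\langle\omega_j^+,a\rangle}.$$
On $\rho\mathbb B$ we have $|a|^2\le2\rho^2$. So the product of the first two factors is at most $e$ and is $C\rho$-Lipschitz in $v$. By (8),
$$N(M^j(v))\le C,\qquad N(M^j(v)-M^j(v'))\le C\big(\rho|v-v'|+\delta_j^+\big),$$
where $\delta_j^+$ and $\Gamma^+$ are computed from the $\omega_j^+$. These vectors have covariance at most $2I$, so $\mathbb E\Gamma^+\le C$.

The vectors $\sigma_j\omega_j^-/\sqrt{1+\rho^2}$ are standard Gaussian and independent of the $\omega_j^+$. Move $\mathbb E_\xi$ outside the supremum by Jensen's inequality. By (10), we can then apply (9) conditionally with $L=C(\rho+\Gamma^+)$. This gives $\mathrm A\le C\rho^4\eta$.

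**Bounding B.** Let $U_j(x)=T_h$ for $h(g)=e^{\mathrm i\langle\omega_j,gx\rangle}$. Then $\beta_j(\dot v)=M^j(v)\dot v$ for the row vector
$$M^j(v)=\phi(v)\big(\overline{U_j(y)}\,y\big)^\top[U_j(x),0]+\phi(v)\big(U_j(x)\,x\big)^\top[0,\overline{U_j(y)}].$$
Each term is a product of three factors, which behave as follows when $v$ is replaced by $v'$.

- The scalar is at most $1$ and changes by at most $\rho|v-v'|$.
- The vector has norm at most $\rho$ and changes by at most $|v-v'|+\rho\delta_j$.
- The matrix has $N$-norm at most $C$ and changes by at most $2\delta_j$, by (8).

Since $N(z^\top M)\le|z|N(M)$, the hypotheses of (9) hold with $L=C\rho(\rho+\Gamma)$. Condition on the templates, and replace the signs by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$. Then (9) gives $\mathrm B\le C\rho^4\eta$.

**Conclusion.** Changing one template changes each $\mathcal E_\rho$ by at most $2/s$. There are at most $3R^2$ shells, so the bounded differences inequality gives
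$$\mathbb E\,\mathcal E\le8\eta+\max_\rho\mathbb E\,\mathcal E_\rho+\sqrt{2\log(3R^2)/s}\le CR^4\eta.$$
The same inequality gives $\mathcal E\le\mathbb E\,\mathcal E+\sqrt{2\log(1/\delta)/s}$ with probability at least $1-\delta$. ∎

### Proof of Corollary 3.2

Apply Theorem 3.1 conditionally on $q_r$. Lemma 2.1 and Jensen's inequality give the first term. It remains to compare $k_{q_r}$ with $k_q$.

Put $\Delta_m=\int g^{\otimes m}\,d(q_r-q)$. Symmetrization and (F1), with $v=r$ and $n=d^m$, give $\mathbb E\|\Delta_m\|^2\le Cm\log(2d)/r$.

The Gaussian kernel has the feature map $a\mapsto e^{-|a|^2/2}(a^{\otimes m}/\sqrt{m!})_{m\ge0}$. Let $Y$ be Poisson with mean $R^2$. For $|x|\le R$, the squared distance between the orbit embeddings of $x$ under $q_r$ and $q$ is at most
$$\sum_{m\ge1}e^{-|x|^2}\frac{|x|^{2m}}{m!}\|\Delta_m\|^2\le\sum_{m\ge1}\Pr(Y\ge m)\,\|\Delta_m\|^2.$$
The right side does not depend on $x$ and has expectation at most $CR^4\log(2d)/r$. All embeddings have norm at most one, so $|k_{q_r}-k_q|$ is bounded by twice its square root. ∎

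### Proof of Theorem 3.3

In both parts we take $y=0$, where $k_q(x,0)=e^{-|x|^2/2}$.

**(a)** Put $S=s^{-1/2}\sum_j\omega_j$ and $V=\bar g^*S$. For $t\in[0,1]$, choose
$$x=\frac{tV}{\max(|V|,\sqrt{D_0})}.$$
Given $S$, each template has law $N(S/\sqrt s,(1-1/s)I)$. Taking the imaginary part of the error and using $\sin u\ge u-u^2$,
$$\mathbb E[\mathcal E\mid S]\ge e^{-(1-1/s)|x|^2/2}\int\sin\frac{\langle S,gx\rangle}{\sqrt s}\,dq
\ge\frac{\langle V,x\rangle}{\sqrt{es}}-\frac1s\int\langle S,gx\rangle^2dq.$$
We have $\mathbb E|V|^2=D_0$ and $\mathbb E|V|^4\le3D_0^2$. So Paley–Zygmund gives $\mathbb E\langle V,x\rangle\ge ct\sqrt{D_0}$. Also
$$\mathbb E\langle S,g\bar g^*S\rangle^2\le\operatorname{tr}(g^*\bar g)^2+2D_0,$$
and hence $\mathbb E\int\langle S,gx\rangle^2dq\le t^2D_0/\varepsilon_q$. Writing $z=t\sqrt{D_0/s}$, we obtain $\mathbb E\,\mathcal E\ge c_0z-z^2/\varepsilon_q$ for a universal $c_0>0$. Choose $z=\min(c_0\varepsilon_q/2,\sqrt{D_0/s})$.

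**(b)** Commuting orthogonal matrices split $\mathbb R^d$ into at least $d/2$ orthogonal invariant subspaces of dimension at most two. Choose a unit vector $x_a$ in each. The variables
$$X_a=\int\cos\langle\omega,gx_a\rangle\,dq-e^{-1/2}$$
are independent, centred and bounded by $2$. The matrix $\Sigma_a=\int gx_a(gx_a)^\top dq$ has trace one and rank at most two. Therefore
$$\operatorname{Var}X_a=\frac1e\iint\big(\cosh\langle gx_a,g'x_a\rangle-1\big)\,dq\,dq\ge\frac{\|\Sigma_a\|_F^2}{2e}\ge\frac1{4e}.$$
A sum of $b$ independent copies of $X_a$ has variance at least $b/(4e)$ and fourth moment at most $48b^2$. By Hölder's inequality, its positive part has mean at least $c\sqrt b$. By Paley–Zygmund, the sum exceeds $c\sqrt b/2$ with probability at least a universal $p\in(0,1/2)$.

Divide the templates into $m=\min(s,1+\lfloor\log_{1/p}d\rfloor)$ blocks of nearly equal size. With probability at least $p^m\ge p/d$, every block sum exceeds its threshold. In that event the error at $(x_a,0)$ is at least $c\sqrt{m/s}$. These events are independent across $a$, so one of them occurs with probability at least $1-e^{-p/2}$. ∎
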